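# On the Steps of Cyclic Mann and Viscosity Algorithms for Finitely Many Strict Pseudocontractions without a Common Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cyclic Mann algorithm, with a constant admissible weight, for finitely many strict pseudocontractions on a real Hilbert space. Each mapping is assumed to have a fixed point, but no common fixed point or cycle is required. The steps of one sweep are known to add up to a vector that tends to zero. We determine how large the steps themselves can be. In dimension $d$, the worst case in the $k$th sweep is of order $\min\{d,\log k\}$, relative to the initial distances to the fixed point sets. The steps are thus always bounded in Euclidean spaces. In infinite dimensions they can be unbounded, and we find the exact growth constant. For two firmly nonexpansive mappings, $\limsup\|x_n-x_{n+1}\|/\log n$ is at most $1/(4\pi)$ times the distance between the fixed point sets, and equality occurs with a positive distance. Finally, if a viscosity step with nonincreasing weights $\alpha_k$ precedes each sweep, then the steps are bounded for all spaces, families and contractions if and only if $\sup_k\alpha_k/\alpha_{k+\lceil 1/\alpha_k\rceil}<\infty$.

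**Keywords:** strictly pseudocontractive mappings; cyclic Mann algorithm; viscosity approximation; inconsistent fixed point problem; difference vectors

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space. A mapping $T$ from a subset of $H$ into $H$ is:

(i) nonexpansive if it is $1$-Lipschitzian, and a $\delta$-contraction if it is $\delta$-Lipschitzian with $\delta\in[0,1)$;

(ii) firmly nonexpansive if $2T-I$ is nonexpansive;

(iii) a $\zeta$-strict pseudocontraction, where $\zeta\in[0,1)$, if $\|Tx-Ty\|^2\le\|x-y\|^2+\zeta\|(I-T)x-(I-T)y\|^2$ for all $x,y$.

The common fixed point problem (CFPP) for strict pseudocontractions $T_1,\dots,T_N$ asks for a point of $\bigcap_i\operatorname{Fix}(T_i)$. The basic method is the cyclic Mann algorithm
$$x_n=(1-\lambda)x_{n-1}+\lambda T_nx_{n-1},$$
with the index of $T_n$ read modulo $N$. We call $x_n-x_{n-1}$ a *step*, and one pass through $T_1,\dots,T_N$ a *sweep*.

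In 2019, Ceng, Petruşel and Yao [1] combined this method with viscosity, inertial and subgradient extragradient techniques, in order to solve a CFPP together with a variational inequality. Under hypotheses that include the existence of a common solution, they characterized strong convergence by the conditions
$$x_n-x_{n+1}\to0,\qquad \sup_n\|x_n-f(x_n)\|<\infty,$$
where $f$ is the viscosity contraction. The step can be observed, whereas solvability is often unknown in advance. This leads us to ask what the step does when the CFPP need not be solvable.

If the composition of one sweep has a fixed point, then the steps converge to those of the corresponding cycle; see [2–4]. For two projections, the steps converge to the gap vectors even when no cycle exists [5]. For any number of convex sets, Alwadani et al. [6] defined such vectors without assuming a cycle. The general results concern the *sum* of the steps of a sweep. Bauschke [7] proved that this sum tends to zero for projections, settling a conjecture from [3]. His theorem was extended to firmly nonexpansive and averaged mappings with approximate fixed points [8,9], and Kohlenbach [10] and Sipoş [11] obtained rates. These results do not control the individual steps, which may cancel. To our knowledge, their boundedness has not been decided, even for two firmly nonexpansive mappings on $\mathbf R^d$.

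In this paper, we answer this question when $\lambda$ is constant and each $T_i$ has a fixed point. Theorem 1 gives a logarithmic growth law with its exact constant. Theorem 2 shows that the worst case in dimension $d$ is of order $\min\{d,\log k\}$. Theorem 3 characterizes the nonincreasing viscosity weights that restore boundedness when applied once per sweep. We do not treat the inertial and extragradient terms of [1].

Several classical ideas enter the proofs. Theorem 1 is a nonlinear relative of Landau's bound, asymptotic to $\pi^{-1}\log k$, for the coefficient sums of a power series bounded by one [12]. Its extremal example uses Fejér's device of adding delayed polynomials [13, Chapter VIII]. The halving of Landau's constant parallels the behavior of Lebesgue constants under Euler summation [14]. In Theorem 2 we use a standard trace bound for the rank of a Gram matrix. We also prescribe an orbit first and extend the mapping afterwards, as Genel and Lindenstrauss did [15].

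We need the following known facts.

**Lemma 1.** [16] *Let $\zeta\in[0,1)$ and $\lambda\in(0,1-\zeta)$, and put*
$$a=\frac{\lambda}{1-\zeta},\qquad \kappa=\frac{1-a}{a}.$$
*For a mapping $T$, let $U=\zeta I+(1-\zeta)T$ and $S=(1-\lambda)I+\lambda T=(1-a)I+aU$. Then $T$ is a $\zeta$-strict pseudocontraction if and only if $U$ is nonexpansive, and if and only if*
$$\|Sx-Sy\|^2+\kappa\|(I-S)x-(I-S)y\|^2\le\|x-y\|^2\quad\forall x,y.\tag{1}$$

**Lemma 2.** (Kirszbraun [17]) *A nonexpansive mapping from a subset of $\mathbf R^d$ into $\mathbf R^d$ has a nonexpansive extension to $\mathbf R^d$.*

**Lemma 3.** (Herglotz; see [18]) *If $F$ is analytic in the unit disc, $\operatorname{Re}F>0$ and $F(0)=1$, then $F(w)=\int\frac{1+w\chi}{1-w\chi}\,d\mathfrak m(\chi)$ for a probability measure $\mathfrak m$ on the unit circle.*

We also use the Fourier series
$$\sum_{m\ge1}\frac{|1-e^{\mathrm im\xi}|^2}{m^2}=\pi|\xi|-\frac{\xi^2}{2}\le\pi|1-e^{\mathrm i\xi}|\qquad(|\xi|\le\pi),\tag{2}$$
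where the inequality follows from $\sin x\ge x-x^3/6$ for $x\ge0$.

## 2. Main Results

The standing hypotheses of this section are as follows:

- $N\ge2$, $\zeta\in[0,1)$ and $\lambda\in(0,1-\zeta)$ are fixed, and $a,\kappa$ are as in Lemma 1;
- each $T_i:H\to H$ is a $\zeta$-strict pseudocontraction with $\operatorname{Fix}(T_i)\ne\emptyset$.

Let $U_i,S_i$ be associated with $T_i$ by Lemma 1, and put $S=S_N\cdots S_1$. For $\zeta=0$ and $\lambda=\frac12$ we have $\kappa=1$, and the $S_i$ range over all firmly nonexpansive mappings with a fixed point.

**Algorithm 1**

**Initial Step:** Choose $x_0\in H$.

**Iteration Steps:** For $k\ge0$ and $i=1,\dots,N$, calculate $x_{kN+i}=S_ix_{kN+i-1}$.

Write $y_k=x_{kN}$, $v_i(x)=(I-S_i)S_{i-1}\cdots S_1x$ and $V(x)=(v_1(x),\dots,v_N(x))\in H^N$. We measure the steps of the $k$th sweep by
$$r_k=\|V(y_k)\|=\Big(\sum_{i=1}^N\|x_{kN+i}-x_{kN+i-1}\|^2\Big)^{1/2}.$$
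The data are measured by
$$R(c)=\Big(\sum_{i=1}^N\operatorname{dist}(c,\operatorname{Fix}(T_i))^2\Big)^{1/2},\qquad\Delta=\inf_{c\in H}R(c).$$
The letter $C$ denotes constants that may change from line to line.

**Lemma 4.** *Let $c\in H$, let $p_i$ be the point of $\operatorname{Fix}(T_i)$ nearest to $c$, and put $Y(x)=\kappa V(x)+(p_i-c)_{i=1}^N$. Then, for all $x,y\in H$,*
$$\kappa\|Sx-Sy\|^2+\|Y(x)-Y(y)\|^2\le\kappa\|x-y\|^2,\tag{3}$$
$$\kappa\|Sx-c\|^2+\|Y(x)\|^2\le\kappa\|x-c\|^2+R(c)^2.\tag{4}$$
*For Algorithm 1, put $Y_k=Y(y_k)$ and $D_m(k)=\kappa\|y_{k+m}-y_k\|^2$. Then $D_m(k)$ is nonincreasing in $k$, and*
$$\sum_{j\ge k}\|Y_{j+m}-Y_j\|^2\le D_m(k)\le mR(x_0)^2,\qquad D_1(k)=O(k^{-1/2}).\tag{5}$$

**Proof.** Adding (1) along a sweep gives (3). If $v=x-S_ix$, then (1) with $y=p_i$ can be written as
$$\kappa\|S_ix-c\|^2+\|\kappa v+p_i-c\|^2\le\kappa\|x-c\|^2+\|p_i-c\|^2.$$
Adding these inequalities along a sweep gives (4).

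By (3), $D_m(j+1)+\|Y_{j+m}-Y_j\|^2\le D_m(j)$. By (4) with $c=x_0$, $D_m(0)\le mR(x_0)^2$. It remains to estimate $D_1(k)$. The vectors $e_j=y_j-y_{j+1}=\sum_iv_i(y_j)$ have nonincreasing norms and satisfy $\sum_j\|e_j-e_{j+l}\|^2\le Cl$. Take norms in
$$me_j=y_j-y_{j+m}+\sum_{l<m}(e_j-e_{j+l})$$
and average over $0\le j<k$. This gives $\|e_k\|\le Cm^{-1/2}+C(m/k)^{1/2}$. Now choose $m=\lceil\sqrt k\rceil$. □

**Lemma 5.** *Let $\{Y_j\}$ be a sequence in a Hilbert space, fix $k$, and put $\bar Y_m=\frac1m\sum_{j=k}^{k+m-1}Y_j$. If $M$ is a power of two, then*
$$\|Y_k-\bar Y_M\|\le\frac12\sum_{m=1,2,4,\dots,M/2}\Big(\frac1m\sum_{j\ge k}\|Y_{j+m}-Y_j\|^2\Big)^{1/2}.$$

**Proof.** We have $\bar Y_{2m}-\bar Y_m=\frac1{2m}\sum_{j=k}^{k+m-1}(Y_{j+m}-Y_j)$. Apply the Cauchy–Schwarz inequality and add. □

The next lemma supplies the examples for Theorems 1 and 3.

**Lemma 6.** *Let $H$ be infinite-dimensional, and let $h_\nu,k_\nu$ be positive integers with $h_\nu\le k_\nu\le\min\{h_\nu^2,h_{\nu+1}\}$. There are affine mappings $T_i$ satisfying the standing hypotheses, a unit vector $e$ and a constant $C$ such that $T_10=0$, $T_2e=e$, $T_i=I$ for $i\ge3$, and $v_2(S^j0)=-b_je$, where*
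$$b_j\ge-C\quad(j\ge0),\qquad b_j\ge\frac1{2\pi\kappa}\log\frac{k_\nu}{h_\nu}-C\quad(k_\nu-h_\nu\le j\le k_\nu).\tag{6}$$

**Proof.** **Step 1.** We construct a bounded analytic function. Put $n_\nu=\lfloor ak_\nu\rfloor$ and
$$\theta(w)=\frac1\pi\sum_\nu\sum_{h_\nu<m\le n_\nu}\frac{w^{n_\nu-m+1}}{m^2}\,\frac{(1-w^m)^2}{1-w}\qquad(|w|<1).$$
Each $m$ occurs at most once. Hence the series converges locally uniformly, and (2) and the maximum principle give $|\theta|\le1$. The sum of the Taylor coefficients of $\theta$ up to order $n$ is
$$\sigma(n)=\frac1\pi\sum_\nu\sum_{h_\nu<m\le n_\nu}\frac{(m-|n-n_\nu|)_+}{m^2}\ge0.$$
Let $B_j$ be a binomial random variable with parameters $j$ and $a$. If $k_\nu-h_\nu\le j\le k_\nu$, then $\mathbf E|B_j-n_\nu|\le\frac12\sqrt j+h_\nu+1\le3h_\nu$. Therefore
$$\mathbf E\sigma(B_j)\ge\frac1\pi\sum_{h_\nu<m\le n_\nu}\Big(\frac1m-\frac{3h_\nu}{m^2}\Big)\ge\frac1\pi\log\frac{k_\nu}{h_\nu}-C.\tag{7}$$

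**Step 2.** We define the mappings. Let $\varrho=\frac{\kappa-1}{3\kappa+1}\in(-1,1)$ and $\psi=\frac{\varrho-\theta}{1-\varrho\theta}$. Then $|\psi|\le1$, the Taylor coefficients of $\psi$ are real, and
$$\frac{2(1-\psi)}{3\kappa+1-(\kappa-1)\psi}=\frac{1+\theta}{2\kappa}.\tag{8}$$
Apply Lemma 3 to $F=(1+w\psi)/(1-w\psi)$. On the complex space $L^2(\mathfrak m)$, regarded as a real Hilbert space, let $U_1$ be multiplication by $\chi$ and let $e=1$. The moments of $\mathfrak m$ are real, so
$$\sum_{j\ge0}\langle U_1^je,e\rangle w^j=\frac1{1-w\psi(w)}.$$
Embed this separable space in $H$ and extend $U_1$ by the identity on its orthogonal complement. Let $U_2x=x+2(1-\langle x,e\rangle)e$, which is a reflection, and let $U_i=I$ for $i\ge3$. Lemma 1 provides the $T_i$.

**Step 3.** We calculate the steps. The points $y_j=S^j0$ satisfy $y_{j+1}=S_1y_j+b_je$ with $b_j=2a(1-\langle S_1y_j,e\rangle)$. Thus
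$$\frac{1+\kappa}2\,b_j+\sum_{l<j}b_l\langle S_1^{j-l}e,e\rangle=1.\tag{9}$$
Put $G(z)=(1-z)\sum_jb_jz^j$. By (5), its coefficients are square summable. For $|z|<1$, let $w=az/(1-(1-a)z)$. Then $|w|<1$, $|1-w|\le|1-z|/a$, and
$$\sum_{j\ge0}\langle S_1^je,e\rangle z^j=\frac{1+\kappa w}{1-w\psi(w)}.$$
Writing $\psi=\psi(w)$, we obtain from (9)
$$G(z)\big[\kappa+1+2\kappa w-(\kappa-1)w\psi\big]=2(1-w\psi).$$
Replacing the explicit factors $w$ by $1$ causes an error of at most $C|1-z|(1+|G(z)|)$. The denominator on the left of (8) is bounded away from zero. Consequently,
$$\Big|\sum_jb_jz^j-\frac{1+\theta(w)}{2\kappa(1-z)}\Big|\le C(1+|G(z)|).$$
By Parseval's identity on circles, the function inside the modulus has square summable coefficients.

Now $w^l$ is the generating function of the time of the $l$th success in Bernoulli trials with parameter $a$. So the coefficient of $z^j$ in $w^l/(1-z)$ is $\mathbf P(B_j\ge l)$. It follows that
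$$b_j=\frac{1+\mathbf E\sigma(B_j)}{2\kappa}+o(1).$$
Together with (7) and $\sigma\ge0$, this proves (6). □

**Theorem 1.** *Under the standing hypotheses, Algorithm 1 satisfies*
$$\limsup_{k\to\infty}\frac{r_k}{\log k}\le\frac{\Delta}{2\pi\kappa}.\tag{10}$$
*If $H$ is infinite-dimensional, then for all $N,\zeta,\lambda$ there are affine mappings $T_i$ with $\Delta>0$ for which equality holds with $x_0=0$.*

**Proof.** Fix $c\in H$, put $\rho=R(c)$, and use the notation of Lemmas 4 and 5. Set $Y_j=0$ for $j<0$.

**Step 1.** We estimate the Fourier transform of the differences of $Y_j$. Summing (4) and using (5), we get
$$\begin{aligned}E_m:=\sum_{j\in\mathbf Z}\|Y_{j+m}-Y_j\|^2&\le m\rho^2+\kappa\big(\|y_0-c\|^2-\|y_m-c\|^2+\|y_m-y_0\|^2\big)\\&=m\rho^2-2\kappa\langle y_0-c,y_m-y_0\rangle\le m\rho^2+C\sqrt m.\end{aligned}\tag{11}$$
Let $\mu(\xi)$ be the norm of the $L^2$ function $\sum_j(Y_j-Y_{j-1})e^{-\mathrm ij\xi}$, with values in the complexification of $H^N$. By Parseval's identity,
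$$E_m=\frac1{2\pi}\int_{-\pi}^{\pi}\mu^2\,\frac{|1-e^{\mathrm im\xi}|^2}{|1-e^{\mathrm i\xi}|^2}\,d\xi.$$
For $0<h\le\pi$ and $m=\lfloor\pi/h\rfloor$, the fraction is at least $(2m/\pi)^2$ on $|\xi|\le h$. Since $\mu\le1+\mu^2$, we obtain the first of the bounds
$$\int_{|\xi|\le h}(\mu+\mu^2)\,d\xi\le Ch,\qquad\int_{h\le|\xi|\le\pi}\frac{\mu+\mu^2}{\xi^2}\,d\xi\le\frac Ch.\tag{12}$$
The second follows by dyadic decomposition.

**Step 2.** We reduce the problem to one band of frequencies. For large $k$, choose a power of two $M\in[\sqrt k,2\sqrt k)$. Since $D_m(k)\le m^2D_1(k)\le Cm^2k^{-1/2}$, Lemma 5 gives $Y_k-\bar Y_M=O(1)$. Summing (4) gives $\sum_{j<2k}\|Y_j\|^2=O(k)$, so $\bar Y_k=O(1)$. With $A_m(\xi)=\frac1m\sum_{0\le j<m}e^{\mathrm ij\xi}$, Fourier inversion yields
$$\|\bar Y_M-\bar Y_k\|\le\frac1{2\pi}\int_{-\pi}^\pi\mu\,\frac{|A_M-A_k|}{|1-e^{\mathrm i\xi}|}\,d\xi.$$
We have $|1-A_m|\le m|\xi|$ and $|A_m|\le\min\{1,\pi/(m|\xi|)\}$. Hence the last fraction is at most $Ck$ for $|\xi|\le1/k$, and at most $C/(M\xi^2)$ for $|\xi|\ge1/M$. On $\mathcal B=\{1/k\le|\xi|\le1/M\}$ it is at most $1/|\xi|+C+C/(k\xi^2)$. By (12),
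$$\|Y_k\|\le\frac1{2\pi}\int_{\mathcal B}\frac{\mu}{|\xi|}\,d\xi+O(1).\tag{13}$$

**Step 3.** We prove (10). Put $\Lambda=\log(k/M)=\frac12\log k+O(1)$. From (2),
$$\pi|\xi|\le\sum_{m=M}^k\frac{|1-e^{\mathrm im\xi}|^2}{m^2}+M\xi^2+\frac4k.$$
Multiply by $\mu^2/\xi^2$ and integrate over $\mathcal B$. By (11) and (12),
$$\int_{\mathcal B}\frac{\mu^2}{|\xi|}\,d\xi\le2\sum_{m=M}^k\frac{E_m}{m^2}+O(1)\le2\rho^2\Lambda+O(1).$$
Since $\int_{\mathcal B}d\xi/|\xi|=2\Lambda$, the Cauchy–Schwarz inequality and (13) give $\|Y_k\|\le\rho\Lambda/\pi+O(\sqrt\Lambda)$. As $\kappa r_k\le\|Y_k\|+\rho$, taking the infimum over $c$ proves (10).

**Step 4.** We show that equality occurs. Apply Lemma 6 with $h_\nu=2^{2^\nu}$ and $k_\nu=h_\nu^2$. Then $\Delta\le R(e/2)\le1/\sqrt2$. By (5), $v_1(y_k)+v_2(y_k)\to0$, so $r_k=\sqrt2|b_k|+o(1)$. Now (6) gives
$$\limsup_{k\to\infty}\frac{r_k}{\log k}\ge\frac{1/\sqrt2}{2\pi\kappa}.$$
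Together with (10), this forces $\Delta=1/\sqrt2$ and equality. □

For $N=2$ the two steps of a sweep have the same length up to $o(1)$. Thus (10) becomes the sharp inequality
$$\limsup_{n\to\infty}\frac{\|x_n-x_{n+1}\|}{\log n}\le\frac{\operatorname{dist}(\operatorname{Fix}(T_1),\operatorname{Fix}(T_2))}{4\pi\kappa}.\tag{14}$$

We turn to finite dimensions. In Lemma 5, each dyadic time scale contributes a bounded amount. We shall show that the total contribution in $\mathbf R^d$ is $O(d)$. For the converse, we need a curve that uses $J$ scales in dimension $O(J)$.

**Lemma 7.** *There are absolute constants $\varepsilon,C_0>0$ with the following property. Let $J\ge1$ be an integer, $L\ge8^J$ and $L'=(1-2^{-J})L$. There is a smooth curve $X:(0,L']\to\mathbf R^D$, with $D\le C_0J$ and $X(0+)=0$, such that for $0<s<t\le L'$:*

(a) $-\langle\dot X(t)-\dot X(s),X(t)-X(s)\rangle\ge\log^2\frac ts+\varepsilon\log^2\frac{L-s}{L-t}$;

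(b) $\langle\dot X(t),X(t)\rangle\le C_0-\varepsilon\log^2\frac L{L-t}$;

(c) $t\|\ddot X(t)\|\le C_0\big(t^{-1/2}+(8^J/L)^{1/2}\big)$, *and* $\|\dot X(t)\|\le C_0$ *if* $t\ge1$.

**Proof.** Put
$$u=L-t,\quad v=L-s,\quad\tau=t-s,\quad p=\log\frac ts,\quad q=\log\frac vu,\quad\bar q=\min\{1,q\}.$$
The index $\ell$ runs over the scales $2^{-j}L$, $0\le j\le J+2$, and we write $u_\ell=u/\ell$, $v_\ell=v/\ell$. We construct three curves $X_1,X_2,X_3$ and denote by $M_i$ the left side of (a) for $X_i$. The first is $X_1(t)=\sqrt t$, for which
$$M_1=\cosh(p/2)-1\ge p^2/8.$$

**Step 1.** We construct a curve that is effective for large $q$. Fix a smooth function $\beta$ on $(0,\infty)$ with $\beta(y)=y\log y-y$ for $y\le1$ and $\beta(y)=1$ for $y\ge4$. Let
$$X_2(t)=\big(\sqrt\ell\,[\beta(u_\ell)-\beta(L/\ell)]\big)_\ell,$$
so that
$$M_2=\sum_\ell(\beta'(u_\ell)-\beta'(v_\ell))(\beta(u_\ell)-\beta(v_\ell)).$$
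Since $|y\beta''(y)|\le C$, each first factor is at most $Cq$ in modulus. Since $\sum_\ell|(y/\ell)\beta'(y/\ell)|\le C$ for all $y>0$, the moduli of the second factors add up to at most $Cq$. Thus $|M_2|\le Cq^2$.

Suppose $q\ge1$. Each scale with $u\le\ell\le v/4$ contributes at least $\log(\ell/u)$, and these contributions total at least $q^2/(2\log2)-Cq$. The scales $\ell>v/4$ contribute $O(q)$, because $|\beta(y)|\le C\sqrt y$. The scales $\ell\le u/4$ contribute nothing. At most two scales remain, and each contributes $O(q)$. As $2\log2<2$, there is an absolute $C_1>0$ with
$$M_2\ge\tfrac12q^2-C_1\bar q^2\tag{15}$$
for all $q$. This argument also allows $s=0$.

**Step 2.** We construct a curve that is effective for bounded $q$. Fix a smooth function $\phi$ with $\phi=0$ on $(-\infty,1]$, $\phi'>0$ on $(1,4)$ and $\phi=1$ on $[4,\infty)$. For parameters $\Omega,n$, let
$$\Gamma(y)=n^{-1/2}(e^{\mathrm ij\Omega y/n})_{j=1}^n\in\mathbf R^{2n},\qquad g(y)=\frac1n\sum_{j=1}^n\cos\frac{j\Omega y}n.$$
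Then $\langle\Gamma(y),\Gamma(y')\rangle=g(y-y')$. Put $\phi_\ell(t)=\phi(t/\ell)\phi((L-t)/\ell)$ and $X_3(t)=(\sqrt\ell\,\phi_\ell(t)\Gamma(t/\ell))_\ell$. Applying $-\frac12(\partial_s+\partial_t)$ to $\|X_3(t)-X_3(s)\|^2$ gives
$$\begin{aligned}M_3=-\sum_\ell\ell\Big[&(\dot\phi_\ell(t)-\dot\phi_\ell(s))(\phi_\ell(t)-\phi_\ell(s))\\&+\big(\dot\phi_\ell(t)\phi_\ell(s)+\phi_\ell(t)\dot\phi_\ell(s)\big)(1-g(\tau/\ell))\Big].\end{aligned}$$
A term vanishes unless one of $s,t,u,v$ lies in $(\ell,4\ell)$. So at most eight terms survive, and they have $\ell>\frac14\min\{s,u\}$. Each is bounded by an absolute constant and by $C_\Gamma(\tau/\ell)^2$, where $C_\Gamma$ denotes a constant depending on $\Gamma$. Hence
$$|M_3|\le C_2,\qquad|M_3|\le C_\Gamma(p^2+\bar q^2),\tag{16}$$
with $C_2$ independent of $\Gamma$.

We claim that there is an absolute $c_1>0$ such that, for every $Q>0$, a suitable choice of $\Gamma$ gives
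$$M_3\ge c_1\bar q^2\qquad\text{whenever }v\le L/8\text{ and }q\le Q.\tag{17}$$
For any $\omega\ge2$ we can arrange that
$$1-g(y)\ge\min\{\omega y^2,1-1/\omega\}\qquad(0\le y\le4e^Q).\tag{18}$$
Indeed, for large $\Omega$ the function $\sin(\Omega y)/(\Omega y)$ satisfies (18) with $2\omega$ in place of $\omega$. As $n\to\infty$, its difference from $g(y)$, divided by $y^2$, tends to zero uniformly on bounded intervals.

If $v\le L/8$, only scales $\ell<L/8$ matter, and for these $\phi(s/\ell)=\phi(t/\ell)=1$. Put $w_\ell=\phi'(u_\ell)\phi(v_\ell)+\phi(u_\ell)\phi'(v_\ell)\ge0$. Then
$$\begin{aligned}M_3&=\sum_\ell\big[(\phi'(u_\ell)-\phi'(v_\ell))(\phi(u_\ell)-\phi(v_\ell))+w_\ell(1-g(v_\ell-u_\ell))\big]\\&=\sum_\ell\big[(\phi\phi')(u_\ell)+(\phi\phi')(v_\ell)-w_\ell\,g(v_\ell-u_\ell)\big].\end{aligned}$$
Some scale has $u_\ell\in[\frac32,3]$. For this scale, $w_\ell\ge(\phi\phi')(u_\ell)\ge c_0:=\min_{[3/2,3]}\phi\phi'>0$ and $q\le v_\ell-u_\ell\le4e^Q$. The first line therefore gives
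$$M_3\ge-C_3q^2+c_0\min\{\omega q^2,\tfrac12\}$$
with an absolute $C_3$. Choose $q_0>0$ with $(C_3+1)q_0^2\le c_0/2$. If $c_0\omega\ge C_3+1$, then $M_3\ge q^2$ for $q\le q_0$.

For $q_0\le q\le Q$, every nonzero term has $v_\ell>1$ and $u_\ell<4$, so $1-e^{-q_0}\le v_\ell-u_\ell\le4e^Q$. If $\omega(1-e^{-q_0})^2\ge1$, the second line and (18) give $M_3\ge c_0-4\max\phi'/\omega$. A large absolute $\omega$ thus proves (17) with $c_1=\min\{1,c_0/2\}$.

**Step 3.** We combine the curves. Put $\varepsilon=c_1/(4C_1)$, choose $Q$ with $\varepsilon Q^2\ge c_1+C_2$, and fix $\Gamma$ as in (17). Let $X=(BX_1,2\sqrt\varepsilon X_2,X_3)$. Its dimension is $1+(J+3)(2n+1)$.

If $v\le L/8$, then (15)–(17) give $4\varepsilon M_2+M_3\ge\varepsilon q^2$, both for $q\le Q$ and for $q>Q$. If $v>L/8$, then $\bar q\le2\tau/v\le16p$, and (15), (16) give $4\varepsilon M_2+M_3\ge\varepsilon q^2-Cp^2$. So (a) holds for a large absolute $B$.

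For (b), note that $\dot X_1X_1=\frac12$ and $\langle\dot X_3,X_3\rangle=\sum_\ell\ell\phi_\ell\dot\phi_\ell\le C$. Since $\beta'(L/\ell)=0$ for $\ell\le L/4$, the number $\langle\dot X_2,X_2\rangle$ differs by $O(1)$ from $-M_2$ taken at $s=0$. Now apply (15).

Finally, put $u_*=2^{-J}L\ge1$. Differentiating and summing over the scales shows that $X_2$ and $X_3$ have velocities at most $Cu_*^{-1/2}$ and accelerations at most $Cu_*^{-3/2}$. Since $Lu_*^{-3/2}=(8^J/L)^{1/2}$, this proves (c). □

**Theorem 2.** *Let $H=\mathbf R^d$ and $k\ge2$. Under the standing hypotheses, Algorithm 1 satisfies*
$$r_k\le\frac{111}\kappa\,R(x_0)\min\{d,\log k\}.$$
*Conversely, there is $c_\kappa>0$, depending only on $\kappa$, with the following property. For all $d\ge1$, $k\ge2$ and $N\ge2$, there are mappings satisfying the standing hypotheses and a point $x_0$ such that*
$$r_k\ge c_\kappa R(x_0)\min\{d,\log k\}>0.$$

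**Proof.** **Step 1.** We prove the logarithmic bound. Take $c=x_0$ and assume $R=R(x_0)>0$, since otherwise the orbit is constant. For $2^j<k$, put $a_j=D_{2^j}(k)/(2^jR^2)\le1$. Let $M$ be the least power of two with $M\ge k$. Summing (4) gives $\|\bar Y_M\|^2\le(k+M)R^2/M\le2R^2$. By Lemma 5,
$$\kappa r_k\le R\Big(1+\sqrt2+\frac12\sum_{2^j<k}\sqrt{a_j}\Big).\tag{19}$$
The sum has $\lceil\log_2k\rceil$ terms, which gives the bound with $\log k$.

**Step 2.** We show that increments on distant scales are nearly orthogonal on average. Put $z_i=\sqrt\kappa\,y_i/R$. Then $\|z_{i+m}-z_i\|^2$ is nonincreasing in $i$ and at most $m$. For integers $1\le m<M\le k$, let $G(i)=\langle z_{i+m}-z_i,z_{i+M}-z_i\rangle$. The identity
$$2G(i)=\|z_{i+m}-z_i\|^2+\|z_{i+M}-z_i\|^2-\|z_{i+M}-z_{i+m}\|^2$$
shows that $G$ has total variation at most $M$.

Let $h\ge1$ be an integer. For $0\le l<h$, the vector $z_{i+lm+M}-z_{i+lm}$ differs from $z_{i+M}-z_i$ by at most $2\sqrt{hm}$. Telescoping the first factors gives
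$$\Big|\frac1h\sum_{l<h}G(i+lm)\Big|\le\sqrt{mM/h}+2m\sqrt h.$$
The difference between $G(i)$ and this mean is at most the variation of $G$ on $[i,i+hm]$. The average of that variation over $0\le i<k$ is at most $hmM/k\le hm$. Taking $h=\lceil(M/m)^{1/3}\rceil$, we obtain
$$\frac1k\sum_{i<k}\frac{|G(i)|}{\sqrt{mM}}\le h^{-1/2}+3h\sqrt{m/M}\le7(m/M)^{1/6}.\tag{20}$$

**Step 3.** We count the scales. For $\nu\ge1$, let $\mathcal E_\nu=\{j:a_j\ge4^{-\nu}\}$, and let $\mathcal E$ be its intersection with one residue class modulo $12\nu+30$. For $i<k$, let $\mathcal G_i$ be the Gram matrix of the unit vectors in the directions $z_{i+2^j}-z_i$, $j\in\mathcal E$.

By monotonicity, $\|z_{i+2^j}-z_i\|^2\ge4^{-\nu}2^j$. Hence (20) shows that, on average over $i$, the moduli of the off-diagonal entries in any row add up to at most
$$14\cdot4^\nu\sum_{l\ge1}2^{-l(2\nu+5)}<1.$$
All entries have modulus at most one, so $\operatorname{tr}(\mathcal G_i^2)\le2|\mathcal E|$ for some $i$. Since $\mathcal G_i$ has rank at most $d$,
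$$|\mathcal E|^2=(\operatorname{tr}\mathcal G_i)^2\le d\operatorname{tr}(\mathcal G_i^2)\le2d|\mathcal E|.$$
Thus $|\mathcal E_\nu|\le2d(12\nu+30)$, and
$$\sum_j\sqrt{a_j}\le\sum_{\nu\ge1}2^{1-\nu}|\mathcal E_\nu|\le216d.$$
With (19), this completes the upper bound.

**Step 4.** We prescribe an orbit for the lower bound. From now on constants depend only on $\kappa$, and $U_i=I$ for $i\ge3$. Fix an integer $n_0\ge\max\{1,4\kappa C_0^2\}$. Let $J$ be the largest integer with $C_0J+1\le d$ and $n_08^J\le k$.

If $J<1$, then $\min\{d,\log k\}\le C$. Take $x_0=0$, $U_1\equiv0$ and $U_2\equiv e$ with $\|e\|=1$. Then $R(x_0)=1$ and $(1-a)v_1-v_2\equiv ae$, so $r_k\ge a/\sqrt2$. This suffices.

If $J\ge1$, define $L$ by $L'=n_0+k+1$, so that $L\ge n_08^J$. Take $X$ from Lemma 7, with values in $\mathbf R^{d-1}$. Integrating (c) gives
$$\kappa\|\dot X(t)-\dot X(s)\|^2\le\log^2(t/s)\qquad(n_0\le s<t\le L').\tag{21}$$
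For integers $n_0\le j\le L'$, put
$$\Lambda_j=\log\frac L{L-j},\qquad\xi_j=\eta(1+\Lambda_j),\qquad P_j=(X(j),(1-a)\xi_j),$$
where $\eta=(\varepsilon/(4+9\kappa))^{1/2}$. With $b>0$ to be chosen and $P_*=(0,b)$, prescribe
$$S_1P_j=(X(j+1),\xi_{j+1})\quad(n_0\le j<L'),\qquad S_1P_*=P_*.$$

**Step 5.** We verify (1) for these points. Put $e_j=X(j+1)-X(j)$. For $n_0\le i<j<L'$, integrate (a) and (21) along $(s,t)=(i+\sigma,j+\sigma)$, $0\le\sigma\le1$. This yields
$$\|X(j)-X(i)\|^2-\|X(j+1)-X(i+1)\|^2-\kappa\|e_j-e_i\|^2\ge2\varepsilon(\Lambda_j-\Lambda_i)^2.$$
Since $L-j\ge2$, we have $\Lambda_{j+1}-\Lambda_{i+1}\le2(\Lambda_j-\Lambda_i)$. So the last coordinate contributes at most $(4+9\kappa)\eta^2(\Lambda_j-\Lambda_i)^2$ to the left side of (1). Thus (1) holds for $P_i,P_j$.

For $P_j,P_*$, consider the left side of (1) minus its right side. By (b) and (c), the first $d-1$ coordinates contribute at most $C-2\varepsilon\Lambda_j^2$. Since $a\eta\le\xi_{j+1}-(1-a)\xi_j\le\xi_{j+1}\le\eta(2+\Lambda_j)$, the last coordinate contributes at most
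$$(1+\kappa)\xi_{j+1}^2-2ab\eta\le2\varepsilon+\varepsilon\Lambda_j^2-2ab\eta.$$
The total is nonpositive for a large constant $b$.

By Lemmas 1 and 2, $S_1$ extends to a mapping on $\mathbf R^d$ associated with a $\zeta$-strict pseudocontraction that fixes $P_*$. Let $U_2(x,\xi)=(x,0)$, so that $S_2(x,\xi)=(x,(1-a)\xi)$. Starting at $x_0=P_{n_0}$, we get $y_j=P_{n_0+j}$ for $j\le k+1$. Hence
$$r_k\ge a\xi_{L'}=a\eta(1+J\log2).$$
Integrating (b) gives $\|X(n_0)\|^2\le2C_0n_0$, and $L\ge8n_0$ gives $\xi_{n_0}\le2\eta$. Thus $0<R(x_0)\le C$. The maximality of $J$ gives $\min\{d,\log k\}\le CJ$, and the proof is complete. □

**Remark 1.** Linear growth in $d$ requires nonlinear mappings. For affine $T_i$ one has $\kappa r_k\le CR(x_0)\log(2d)$ with an absolute $C$.

To see this, take $c=x_0=0$ and $W_j=Y_j-Y_{j-1}$, with $Y_{-1}=0$. In sweep $j$, translate each mapping so that $p_i$ is replaced by $t_jp_i$, where $t_j\in\mathbf R$. By linearity, $\{Y_j\}$ becomes the convolution $W*t$, and (4) gives $\|W*t\|_2\le R(0)\|t\|_2$. For a unit vector $\mathbf e\in H^N$, the function $\varphi(z)=\sum_j\langle W_j,\mathbf e\rangle z^j$ is therefore bounded by $R(0)$ in the disc. It is rational of degree at most $d$, so Spijker's lemma [19] gives $\int_{|z|=1}|\varphi'|\,|dz|\le2\pi dR(0)$. Express $\langle Y_k,\mathbf e\rangle$ through the Dirichlet kernel. The arc $|\arg z|\le d/k$ contributes $O(R(0)\log(2d))$. On the remaining arc the kernel has a primitive of size $O(1/d)$, and integration by parts gives $O(R(0))$.

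We now add viscosity. Let $f:H\to H$ be a $\delta$-contraction, and let $\{\alpha_k\}_{k\ge0}\subset(0,1)$.

**Algorithm 2**

**Initial Step:** Choose $y_0\in H$.

**Iteration Steps:** For $k\ge0$, calculate $z_k=\alpha_kf(y_k)+(1-\alpha_k)y_k$ and $y_{k+1}=S_N\cdots S_1z_k$.

**Theorem 3.** *Let $H$ be infinite-dimensional and let $\{\alpha_k\}$ be nonincreasing. The following are equivalent.*

(a) *For all mappings satisfying the standing hypotheses, all contractions $f$ and all $y_0$, Algorithm 2 satisfies $\sup_k(\|z_k-y_k\|+\|V(z_k)\|)<\infty$.*

(b) $\displaystyle\sup_k\frac{\alpha_k}{\alpha_{k+\lceil1/\alpha_k\rceil}}<\infty.$

*The implication* (b)⇒(a) *holds in every real Hilbert space.*

**Proof.** Assume (b). Translate so that $f(0)=0$, and take $c=0$. Put $Y_k=Y(z_k)$, $\alpha_{-1}=1$ and $\gamma_k=(1-\delta)\alpha_k$. The mapping $F_k=\alpha_kf+(1-\alpha_k)I$ fixes $0$ and is $(1-\gamma_k)$-Lipschitzian.

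**Step 1.** We bound the orbit and the averages. By (4),
$$\kappa\|y_{k+1}\|^2+\|Y_k\|^2\le(1-\gamma_k)\kappa\|y_k\|^2+R(0)^2.$$
Induction and summation give
$$\|y_k\|^2\le\frac C{\alpha_{k-1}},\qquad\kappa\|y_{k+m}\|^2+\sum_{j=k}^{k+m-1}\|Y_j\|^2\le C\Big(m+\frac1{\alpha_{k-1}}\Big).\tag{22}$$
In particular, $\|z_k-y_k\|\le2\alpha_k\|y_k\|\le C\sqrt{\alpha_k}$.

**Step 2.** We show that, for some $\eta\in(0,\frac14]$,
$$\exp\Big(-\sum_{i=j}^k\gamma_i\Big)\le C(\alpha_k/\alpha_j)^\eta\qquad(-1\le j\le k).\tag{23}$$
Let $K\ge2$ bound the ratios in (b), including the one for the index $-1$. Define $j_0=j$ and $j_{\nu+1}=j_\nu+\lceil1/\alpha_{j_\nu}\rceil$. The weights in each block $(j_\nu,j_{\nu+1}]$ add up to at least $1/K$. So if $j_\nu\le k<j_{\nu+1}$, then $\sum_{i=j}^k\alpha_i\ge\nu/K$ and $\alpha_j/\alpha_k\le K^{\nu+1}$. Hence $\eta=\min\{\frac14,(1-\delta)/(K\log K)\}$ works.

**Step 3.** We compare the orbit with its shifts. Fix $k,m$ with $m\alpha_k\le1$, and put $g_j=\|y_{j+m}-y_j\|$. By (22),
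$$\|F_{j+m}y_j-F_jy_j\|\le\epsilon_j:=C(\sqrt{\alpha_j}-\sqrt{\alpha_{j+m}}).$$
Thus (3) gives
$$g_{j+1}^2+\kappa^{-1}\|Y_{j+m}-Y_j\|^2\le\big((1-\gamma_{j+m})g_j+\epsilon_j\big)^2.\tag{24}$$
Let $l\ge0$ be the first index with $m\alpha_l\le1$. Then $l\le k$ and $m\alpha_{l-1}\ge1$, so $g_l\le C\sqrt m$ by (22). For $l\le j\le k$ we have $\sum_{i=j-1}^{j+m-1}\gamma_i\le2$. Therefore (23) implies
$$\prod_{i=j}^{k-1}(1-\gamma_{i+m})\le C(\alpha_k/\alpha_{j-1})^\eta.$$
Iterating (24), we obtain
$$g_k\le C\sqrt m\,(m\alpha_k)^\eta+C\alpha_k^\eta\sum_{j\ge l}\alpha_j^{-\eta}(\sqrt{\alpha_j}-\sqrt{\alpha_{j+m}}).$$
A point belongs to at most $m$ of the intervals $(\alpha_{j+m},\alpha_j]$. So the last sum is at most $\frac m2\int_0^{1/m}s^{-1/2-\eta}\,ds\le2m^{1/2+\eta}$, and $g_k\le C\sqrt m\,(m\alpha_k)^\eta$.

**Step 4.** We deduce (a). Put $\tau_j=\sum_{i\ge j}\epsilon_i\le Cm\sqrt{\alpha_j}$. Since $g_{j+1}\le g_j+\epsilon_j$, (24) yields
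$$\kappa^{-1}\|Y_{j+m}-Y_j\|^2\le(g_j+\tau_j)^2-(g_{j+1}+\tau_{j+1})^2.$$
Hence $\sum_{j\ge k}\|Y_{j+m}-Y_j\|^2\le Cm(m\alpha_k)^{2\eta}$. Apply Lemma 5 with the least power of two $M\ge1/\alpha_k$. The resulting geometric sum is bounded independently of $k$, and $\|\bar Y_M\|\le C$ by (22). This proves (a).

**Step 5.** We show that (b) is necessary. If (b) fails, then $\alpha_k\to0$, and there are $j_\nu\to\infty$ such that
$$h_\nu=\lceil1/\alpha_{j_\nu}\rceil\to\infty,\qquad L_\nu=\alpha_{j_\nu}/\alpha_{j_\nu+h_\nu}\to\infty.$$
Put $k_\nu=\min\{h_\nu^2,\lfloor L_\nu h_\nu\rfloor\}$, so that $k_\nu/h_\nu\to\infty$. Pass to a subsequence with $k_\nu\le h_{\nu+1}$ and $\alpha_{j_\nu}\le\frac12$. Use the mappings of Lemma 6, with $f=0$ and $y_0=0$. Since $S$ is affine, $z_n$ is the convex combination $\sum_{i=0}^n\pi_iS^{n-i}0$, where
$$\pi_0=\prod_{l=1}^n(1-\alpha_l),\qquad\pi_i=\alpha_i\prod_{l=i+1}^n(1-\alpha_l)\quad(i\ge1).$$
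Thus $v_2(z_n)=-\sum_i\pi_ib_{n-i}e$.

Omit the index $\nu$ and take $n=j+k-h$. For $\max\{0,j-h\}\le i\le j$, we have $k-h\le n-i\le k$. These indices have total weight at least
$$(1-\exp(-1))\prod_{l=j+1}^n(1-\alpha_l)\ge(1-\exp(-1))\exp(-8),$$
because $h\alpha_j\ge1$ and $\sum_{l=j+1}^n\alpha_l\le h\alpha_j+k\alpha_{j+h}\le4$. By (6), $\|v_2(z_n)\|\to\infty$ along this sequence, so (a) fails. □

The weights $\alpha_k=c(k+2)^{-p}$ satisfy (b) for all $c,p\in(0,1]$. The weights $1/((k+2)\log(k+2))$ do not, although they meet the conditions $\alpha_k\to0$ and $\sum\alpha_k=\infty$ used in [1].

We close with two applications, both with $\kappa=1$.

**Example 1.** Let $Z\subset H$ be nonempty, closed and convex, and let $A:H\to H$ be firmly nonexpansive with a zero. The gradient-projection method $y_{k+1}=P_Z(y_k-Ay_k)$ is Algorithm 1 with $S_1=I-A$ and $S_2=P_Z$. Whether or not the variational inequality $\operatorname{VI}(Z,A)$ is solvable, (14) gives
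$$\limsup_{k\to\infty}\frac{\|Ay_k\|}{\log k}\le\frac{\operatorname{dist}(Z,A^{-1}0)}{4\pi}.$$
The example in Theorem 1 gives equality, with a positive right side, for a linear $A$ and a hyperplane $Z$. In finite dimensions $\{Ay_k\}$ is bounded by Theorem 2.

**Example 2.** Let $A,B$ be maximally monotone, with resolvents $J_A,J_B$ and intersecting domains. The Dykstra-like algorithm starts from $x_0=z$, $p_0=q_0=0$ and sets
$$\begin{cases}u_n=J_B(x_n+p_n),&p_{n+1}=x_n+p_n-u_n,\\x_{n+1}=J_A(u_n+q_n),&q_{n+1}=u_n+q_n-x_{n+1}.\end{cases}$$
Bauschke and Combettes [20] proved that $\{x_n\}$ converges strongly if $z\in\operatorname{ran}(I+A+B)$. Let $z$ be arbitrary. For $w\in\operatorname{dom}A\cap\operatorname{dom}B$, define
$$S_1x=x-J_Bx+w,\qquad S_2x=x-w+J_A(z+w-x).$$
These mappings are firmly nonexpansive, with fixed point sets $w+Bw$ and $z-Aw$. Since $x_n+p_n+q_n=z$, their alternating orbit from $z$ has the steps $w-u_n$ and $x_{n+1}-w$. Applying (14) and taking the infimum over $w$, we obtain
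$$\limsup_{n\to\infty}\frac{\|x_n\|}{\log n}\le\frac{\operatorname{dist}(z,\operatorname{ran}(I+A+B))}{4\pi}.$$
By Minty's characterization of resolvents, every pair of firmly nonexpansive self-mappings of $H$ with fixed points arises in this way with $z=w=0$. So equality occurs with a positive right side. In finite dimensions $\{x_n\}$ is bounded by Theorem 2, with no constraint qualification.
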